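# The Optimal Sample Complexity of Learning with Determinations

Claude

*Autonomous unpublished manuscript*

## Abstract

A determination tells a learner that one attribute is relevant to another, as nationality is to language. Mahadevan and Tadepalli bounded the number of examples that suffice for PAC learning under seven kinds of determination. This paper finds the number that is necessary and sufficient for all seven, up to absolute constants, and attains it with polynomial-time algorithms. Suppose there are $2^n$ individuals, $c$ nationalities and $l$ languages. For a partial determination with tolerance $\alpha$, the coefficient of $1/\epsilon$ falls from order $cl+c^2l\alpha(l+n)$ to $\min(2^n,\,c+cl\alpha)$, which is optimal in the worst case. We also go beyond the worst case. For every assignment of nationalities to individuals, a learner given a short unlabeled summary of the population comes within a constant factor of the optimum for that assignment. For partial determinations this optimum is expressed by a cut parameter, which shows that the earlier sufficient condition on $\alpha$ is also necessary.

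**Keywords:** Determinations, PAC Learning, Prior Knowledge, Sample Complexity, Multiclass Learning.

## 1 Introduction

The value of prior knowledge to a learner can be measured by the number of examples it saves. Mahadevan and Tadepalli [1994] made such measurements in the Probably Approximately Correct (PAC) model [Valiant, 1984] for *determinations* [Russell, 1986, Davies and Russell, 1987]. They treated five total determinations, and two weaker forms, extended and partial, that allow exceptions. Their method was to count the functions that the knowledge permits.

Their analysis culminates in a theorem on partial determinations (their Theorem 12). With $2^n$ individuals, $c$ nationalities, $l$ languages and tolerance $\alpha$, it asserts polynomial-time learnability from

$$O\left(\frac{cl+c^2l\alpha(l+n)+\ln(1/\delta)}{\epsilon}\right)$$

examples. We know of no later improvement of this bound or of its six companions. Since they are upper bounds, they do not tell us how much each kind of knowledge actually saves.

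The general theory has advanced a good deal in the meantime. Learnability with many labels is governed by the DS dimension [Daniely and Shalev-Shwartz, 2014, Brukhim *et al.*, 2022]. Building on [Aden-Ali *et al.*, 2023, Hanneke *et al.*, 2026], Pabbaraju [2026] proved that $O((d_{DS}+\ln(1/\delta))/\epsilon)$ examples suffice, matching the lower bound of [Hanneke *et al.*, 2024]. This leaves two questions open for determinations. It does not give the value of the dimension. It also does not give an efficient algorithm, since its learner orients a hypergraph that can be exponentially large.

We answer both questions, at two levels of detail.

First, we find the worst-case sample complexity of all seven determinations over the whole range of their parameters. For partial determinations it is

$$\Theta\left(\frac{\min(2^n,\ c+cl\alpha)+\ln(1/\delta)}{\epsilon}\right).$$

Several of the seven cases are easy once the right quantity is counted. The determination $\succ_R$ requires an inequality for set systems, and its answer is of order $l\log(1+2^c/(l\sqrt c))$.

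Second, we treat each population separately. For every determination and every assignment of nationalities, we give a polynomial-time learner that is within a constant factor of the best possible learner for that assignment. The competitor may know the nationalities of all $2^n$ individuals and use unlimited time. Our learner needs only a summary of polynomial size. The main case is again the partial determination, for which we identify the optimum explicitly.

Section 2 explains the ideas informally, and Section 3 sets out the model and the known tools. The results are in Section 4, where Theorem 7 and Table 1 collect them. Sections 5 and 6 discuss their consequences. The proofs of three lemmas are deferred to the Appendix.

## 2 Informal Overview of the Approach

Suppose that nationality determines language. A single Italian reveals every language that Italians speak, however many bits it takes to list them. Counting functions charges the learner for each of these bits. We use a different count. Take any finite group of people, and predict the languages of each member from those of the other members. If at most $D$ predictions fail, whatever the group, then about $D/\epsilon$ examples suffice. Conversely, if the knowledge leaves an independent binary choice open for each of $D$ people, then about $D/\epsilon$ examples are necessary. In each case we make these two counts agree.

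Partial determinations call for a further idea. Join each individual to his or her nationalities, using light edges for large nations and heavy edges for small ones. Up to a factor of two, a partial determination says that the edges across which language changes have small total weight. The difficulty of learning turns out to be the number of pieces into which the population can be broken within this weight budget.

This graph has exponentially many vertices, so an efficient learner cannot inspect it. However, the individuals outside the sample matter only through the ties they create between nations. We replace all of them by one number for each pair of nations, and predict with minimum cuts in the small graph that remains.

## 3 The PAC Learning Model

### 3.1 Preliminaries

Let $F$ be a space of functions on a finite set $I$ of individuals. We call the values of these functions *labels*. A learner receives independent examples $(x,f(x))$, where the target $f\in F$ and the distribution of $x$ are unknown. The *error* of its output is the probability of disagreeing with $f$ on a new individual.

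**Definition 1** *The* **sample complexity** *of $F$ is the least number of examples from which some learner achieves error at most $\epsilon$ with probability at least $1-\delta$, for every target and distribution.*

As in [Mahadevan and Tadepalli, 1994], the output need not belong to $F$. A learner is *polynomial-time* if it produces its output, and that output can be evaluated, in time polynomial in the length of the learner's input.

Throughout, $0<\epsilon\le 1/8$ and $0<\delta\le 1/100$, and all constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. We write

$$M(D)=\frac{D+\ln(1/\delta)}{\epsilon}.$$

### 3.2 Prediction Rules and Shattering

A *rule* $h$ takes a set $S$ of labeled individuals and an individual $x$, and returns a prediction $h_S(x)$. Rules are deterministic and do not depend on the order of $S$. Every rule returns the recorded label when $x\in S$, so we describe only the other case.

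**Definition 2** *Given a target $f$ and a set $T\subseteq I$, the* **missed set** *of $h$ is*

$$U=\{u\in T: h_{T-u}(u)\ne f(u)\}.$$

*The rule has* **leave-one-out bound** *$D$ on $F$ if $|U|\le D$ for all $f\in F$ and all $T$.*

**Definition 3** *A set $U\subseteq I$ is* **shattered** *by $F$ if each $u\in U$ can be given two distinct labels so that all $2^{|U|}$ choices between them are realized in $F$.*

This notion of shattering is from [Natarajan, 1989]. We call $F$ *nontrivial* if two of its members agree on one individual and disagree on another. In a trivial space a single example identifies the target. A space that shatters two individuals is nontrivial.

### 3.3 Learnability Theorems

The three tools in this section are known. The first is a form of the main theorem of [Aden-Ali *et al.*, 2023].

**Lemma 1** *Let $h$ have leave-one-out bound $D$. Draw $2m$ examples, and let $S_t$ be the set formed by the first $t$. On input $x$, output the most frequent of the predictions $h_{S_t}(x)$, $m\le t<2m$. With probability at least $1-\delta$, the error is at most $(4D+8\ln(1/\delta))/m$.*

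**Proof:** See Appendix 7.1. •

A polynomial-time rule with bound $D$ therefore gives a polynomial-time learner for which $O(M(D))$ examples suffice. The second tool comes from [Blumer *et al.*, 1989, Ehrenfeucht *et al.*, 1989].

**Lemma 2** *A nontrivial space that shatters $D$ individuals has sample complexity $\Omega(M(D))$.*

**Proof:** Ehrenfeucht *et al.* prove that $(D-1)/(32\epsilon)$ examples are needed to learn all binary functions on $D\ge2$ points. This applies to a shattered set, since predicting a third label never helps.

Next, let $f$ and $g$ agree on $u$ and disagree on $v$. Put probability $2\epsilon$ on $v$ and the rest on $u$. If $v$ is never drawn, any output fails for at least one of $f$ and $g$. A sufficient sample size $m$ thus satisfies $(1-2\epsilon)^m\le2\delta$, so $m=\Omega(\ln(1/\delta)/\epsilon)$. •

The third tool is the closure algorithm [Natarajan, 1987, Helmbold *et al.*, 1990], which is known to be optimal for intersection-closed binary concepts [Darnstädt, 2015]. Suppose that labels are sets and that $F$ is closed under pointwise intersection. The *closure rule* predicts with the intersection of all members of $F$ consistent with $S$. If $F$ is closed under union, we use unions instead.

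**Lemma 3** *Every missed set of the closure rule is shattered.*

**Proof:** For $u\in U$, the function $h_{T-u}$ belongs to $F$, agrees with $f$ on $T-u$, and has a strictly smaller label at $u$. The functions $f\cap\bigcap_{u\in U'}h_{T-u}$, for $U'\subseteq U$, therefore shatter $U$. The case of unions is symmetric. •

## 4 Learnability Results

### 4.1 Determinations

Let $I$, $N$ and $L$ be sets of individuals, nationalities and languages, of sizes $2^n$, $c$ and $l$, where $n,c,l\ge2$. Relations $P\subseteq I\times N$ and $Q\subseteq I\times L$ give each individual $x$ a set of nationalities $P_x$ and a set of languages $Q_x$. We assume that every $P_x$ is nonempty. The earlier analysis assumes this tacitly, since most of the determinations say nothing about stateless people.

The five total determinations impose the following conditions on all $x,v\in I$.

- $P\succ Q$: if $P_x\cap P_v\ne\emptyset$, then $Q_x=Q_v$.
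- $P\succ_\forall Q$: if $P_x=P_v$, then $Q_x=Q_v$.
- $P\succ_\exists Q$: if $P_x\cap P_v\ne\emptyset$, then $Q_x\cap Q_v\ne\emptyset$.
- $P\succ_\subseteq Q$: if $P_x\subseteq P_v$, then $Q_x\subseteq Q_v$.
- $P\succ_R Q$: for a single relation $R\subseteq N\times L$, we have $Q_x=\{z: R(y,z)\text{ for some }y\in P_x\}$.

The extended determination $P\succ_E^pQ$ says that if $p$ distinct members of a nationality speak a language, then all its members do. For $p=1$ it coincides with $\succ$.

For partial determinations, every $Q_x$ is nonempty. Let $I_w$ be the set of members of nationality $w$, and let $\nu_w=|I_w|$. Let $N'=\{w:\nu_w\ge2\}$, and assume that $c'=|N'|$ is positive. Put

$$d_w=\frac1{\nu_w(\nu_w-1)}\sum_{i,j\in I_w,\ i\ne j}\frac{|Q_i\cap Q_j|}{|Q_j|},\qquad d(P,Q)=\frac1{c'}\sum_{w\in N'}d_w .$$

Then $P\succ_P^\alpha Q$ means that $d(P,Q)\ge1-\alpha/2^n$. The original definition asks that $\alpha$ be polynomial in $n$. We allow any real $\alpha\ge0$.

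### 4.2 Function Space Consistent with a Determination

A determination and a relation $P$ define the space of all maps $x\mapsto Q_x$ for which the determination holds. Whenever the learner meets an individual $x$, in training or afterwards, it also sees $P_x$. The sets $P_x$ and $Q_x$ are written as strings of $c$ and $l$ bits. A prediction is correct only if it gives the whole set $Q_x$.

**Definition 4** *A determination has* **order** *$D$, where $D$ is a function of its parameters, if the following hold for all values of those parameters.*

*(i) A polynomial-time learner that is not told $P$ learns the space, for every $P$, from $O(M(\min(D,2^n)))$ examples.*

*(ii) For some $P$, every learner needs $\Omega(M(\min(D,2^n)))$ examples, even if it knows $P$ and has unlimited time.*

Every rule has leave-one-out bound $2^n$. So for (i) it is enough to give a polynomial-time rule with bound $O(D)$.

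For (ii) we exhibit shattered sets. In the total and extended cases we may ignore the size of the population in doing so. If a construction has more than $2^n$ individuals, we discard the surplus. If it has fewer, we add copies of one individual. The copies speak the same languages as the original in the total cases, and no language in the extended case.

### 4.3 Results on Total Determinations

We begin with the three simplest cases.

**Theorem 1** *The determinations $\succ$, $\succ_\forall$ and $\succ_\exists$ have orders $c$, $2^c$ and $2^n$, respectively.*

**Proof:** Fix an ordering of $N$. For $\succ$, copy the label of a training individual who has the same first nationality, and predict $\emptyset$ if there is none. A missed individual is the only member of $T$ with that first nationality, so $|U|\le c$. Conversely, $c$ individuals with distinct single nationalities are shattered.

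For $\succ_\forall$, use the whole set $P_x$ in place of its first element. This gives $2^c-1$ on both sides.

For $\succ_\exists$, fix a language $z$. Every assignment of the labels $L$ and $L-z$ satisfies the determination, so all of $I$ is shattered. •

The other two cases involve $W_s=\binom{s}{\lfloor s/2\rfloor}=\Theta(2^s/\sqrt{s+1})$. This is the largest size of an antichain of subsets of an $s$-element set [Sperner, 1928]. We have $W_{s+1}\le2W_s$ for all $s$, and $W_{s+1}\ge\frac32W_s$ for $s\ge1$.

**Theorem 2** *The determination $\succ_\subseteq$ has order $\min(2^c,\,lW_c)$.*

**Proof:** Predict the union of the labels $Q_v$ over all $v\in S$ with $P_v\subseteq P_x$. This is a subset of $Q_x$. A missed individual $u$ therefore speaks a language $z_u$ that is spoken by no $v\in T-u$ with $P_v\subseteq P_u$. Equal sets of nationalities force equal labels, so the sets $P_u$, $u\in U$, are distinct. Those with the same $z_u$ form an antichain. Hence $|U|\le\min(2^c,lW_c)$.

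For the lower bound, let $t=\min(l,\lceil\sqrt c\,\rceil)$, and let $r_1,\dots,r_t$ be the $t$ integers in $\{1,\dots,c\}$ closest to $c/2$. Create one individual for each subset of $N$ having one of these sizes. Each $\binom c{r_i}$ is $\Omega(W_c)$, so there are $\Omega(\min(2^c,lW_c))$ individuals.

Let language $i$ be spoken by everyone with more than $r_i$ nationalities, by no one with fewer, and by an arbitrary subset of those with exactly $r_i$. All these choices satisfy the determination, and they shatter the individuals. •

For $\succ_R$ we use the inequality of Bollobás [1965]. It states that if $(X_i,Y_i)$ are pairs of finite sets, and $X_i\cap Y_j=\emptyset$ exactly when $i=j$, then

$$\sum_i\binom{|X_i|+|Y_i|}{|X_i|}^{-1}\le1.$$

We apply it after splitting $N$ into halves, a device that Kleitman [1966] used for union-free families.

**Theorem 3** *The determination $\succ_R$ has order $l\log_2(1+W_c/l)$.*

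**Proof:** We use the rule

$$h_S(x)=\bigcup_{y\in P_x}\ \bigcap_{v\in S:\ y\in P_v}Q_v,\tag{1}$$

where an empty intersection is $L$. This is essentially the procedure BuildNationalitiesMap of [Mahadevan and Tadepalli, 1994].

Let $R$ define the target, and put $A_z=\{y:(y,z)\notin R\}$. Then $z\notin Q_v$ exactly when $P_v\subseteq A_z$. The prediction (1) always contains $Q_x$. So for each missed $u$ there are $z_u\notin Q_u$ and $y_u\in P_u$ such that every other member of $T$ with nationality $y_u$ speaks $z_u$. In other words, for $v\in T$,

$$y_u\in P_v\subseteq A_{z_u}\quad\text{if and only if}\quad v=u.\tag{2}$$

Let $k_z$ be the number of $u\in U$ with $z_u=z$. If $u\ne v$ and $z_u=z_v$, then (2) gives $y_v\in A_{z_u}\setminus P_u$. In particular $y_v\ne y_u$. It follows that

$$|A_{z_u}\setminus P_u|\ge k_{z_u}-1.\tag{3}$$

Take $C\subseteq N$ of size $s=\lfloor c/2\rfloor$, and put $a_u=|C\cap(A_{z_u}\setminus P_u)|$. Group the individuals $u\in U$ having $y_u\notin C$ according to the set $P_u\setminus C$. There are at most $2^{c-s}$ groups.

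Within one group, let $X_u=P_u\cap C$ and $Y_u=C\setminus A_{z_u}$. These two sets are disjoint. If $X_v\cap Y_u=\emptyset$, then $y_u\in P_v\subseteq A_{z_u}$, because $P_v$ and $P_u$ agree outside $C$. By (2) this forces $v=u$. So the inequality of Bollobás applies to each group.

Since $|X_u|+|Y_u|=s-a_u$, the binomial coefficient belonging to $u$ is at most $W_{s-a_u}\le(2/3)^{a_u-1}W_s$. Summing over the groups,

$$\sum_{u\in U:\ y_u\notin C}(3/2)^{a_u}\le\tfrac32\,2^{c-s}W_s=O(W_c).\tag{4}$$

Now choose $C$ uniformly at random. The event $y_u\notin C$ has probability at least $1/2$. Given this event, every other nationality lies in $C$ with probability $s/(c-1)\ge1/2$. By (3), the conditional mean of $a_u$ is then at least $(k_{z_u}-1)/2$.

Put $\beta=\sqrt{3/2}$. Taking expectations in (4) and applying Jensen's inequality gives $\sum_zk_z\beta^{k_z}\le\gamma W_c$ for an absolute constant $\gamma\ge1$. Every integer $k\ge0$ satisfies $\beta^k\le1+k\beta^k$. By convexity,

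$$\beta^{|U|/l}\le\frac1l\sum_z\beta^{k_z}\le1+\frac{\gamma W_c}{l}\le\left(1+\frac{W_c}l\right)^{\gamma}.$$

Taking logarithms proves the upper bound.

For the lower bound, suppose first that $W_c\ge4l$. Let $r$ be least with $W_r\ge l$. Then $W_r<2l$, so $W_c<2^{c-r+1}l$, and

$$c-r>\log_2(W_c/l)-1=\Omega(\log(1+W_c/l)).$$

Choose $N_0\subseteq N$ of size $r$, and an antichain $(C_z)_{z\in L}$ of subsets of $N_0$. For each $z\in L$ and $y\notin N_0$, create an individual with nationalities $C_z\cup\{y\}$. For $y\in N_0$, let $R(y,z)$ hold exactly when $y\notin C_z$. For $y\notin N_0$, choose $R(y,z)$ freely. The individual created for $(z,y)$ speaks every language other than $z$, and speaks $z$ exactly when $R(y,z)$ holds. So these $l(c-r)$ individuals are shattered.

If $W_c<4l$, the claimed order is $\Theta(t)$, where $t=\min(l,W_c)$. Take $t$ languages $z$, distinct sets $C_z\subseteq N$ of size $\lfloor c/2\rfloor$, and one individual with nationalities $C_z$ for each $z$. Let $R(y,z)$ hold for all $y\notin C_z$, and for either all or none of the $y\in C_z$. These $t$ choices shatter the $t$ individuals. •

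### 4.4 Results on Extended and Partial Determinations

**Extended Determinations** The earlier bound charges about $l+n$ examples, per unit of $1/\epsilon$, for every possible exception. A constant charge is enough.

**Theorem 4** *For $p\ge2$, the determination $\succ_E^p$ has order $clp$.*

**Proof:** Predict that $x$ speaks $z$ if some nationality of $x$ has $p$ distinct members in $S$ who speak $z$. This never includes a wrong language. If $u$ is missed, choose an omitted $z\in Q_u$ and any $y\in P_u$. At most $p$ members of $T$ have nationality $y$ and speak $z$, and $u$ is one of them. Hence $|U|\le clp$.

Conversely, for each pair $(y,z)$ create $p-1$ individuals whose only nationality is $y$. Give each of them either the label $\emptyset$ or the label $\{z\}$. The premise of the determination is never met, so these $cl(p-1)$ individuals are shattered. •

**Partial Determinations** Let $G$ be the bipartite graph on $I\cup N'$ that joins $x$ to each $w\in P_x\cap N'$ by an edge of weight $\omega_w=1/(\nu_w-1)$. The *cost* of a labeling of the vertices is the total weight of the edges whose ends have different labels. Define the budget

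$$B=\frac{c'l\alpha}{2^n}.$$

**Definition 5** *The* **fragmentation number** *$K$ is the largest number of connected components containing an individual that can be obtained from $G$ by deleting edges of total weight at most $B$.*

The next lemma connects the determination to this graph in both directions.

**Lemma 4** *(a) Suppose that $P\succ_P^\alpha Q$. Label each individual $x$ by $Q_x$, and each $w\in N'$ by a most frequent label $g(w)$ among its members. This labeling has cost at most $2B$.*

*(b) The space defined by $\succ_P^\alpha$ shatters $K$ individuals.*

**Proof:** Note that

$$1-d_w=\frac1{\nu_w(\nu_w-1)}\sum_{i,j\in I_w,\ i\ne j}\frac{|Q_j\setminus Q_i|}{|Q_j|}.\tag{5}$$

Given a labeling of $G$, let $e_w$ be the number of members of $w$ whose label differs from that of $w$. The cost is $\sum_we_w\omega_w$.

(a) Since $g(w)$ is most frequent, every member of $w$ differs from at least $e_w$ others. So at least $\nu_we_w/2$ unordered pairs have different labels. Each contributes at least $1/l$ to the sum in (5), and thus $1-d_w\ge e_w\omega_w/(2l)$. The determination says that $\sum_w(1-d_w)\le c'\alpha/2^n=B/l$, and the claim follows.

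(b) Take a deletion that attains $K$, and fix a language $z$. Give each component either the label $L$ or the label $L-z$, in any manner. The cost is at most $B$. In (5), each of the $e_w(\nu_w-e_w)$ unordered pairs with different labels contributes exactly $1/l$. Hence $1-d_w\le e_w\omega_w/l$, and $\sum_w(1-d_w)\le B/l$. So the determination holds for every such labeling. One individual from each of the $K$ components gives a shattered set. •

**Theorem 5** *The determination $\succ_P^\alpha$ has order $c+cl\alpha$.*

**Proof:** Predict the most frequent label among the training individuals who have the same first nationality as $x$, breaking ties in a fixed order. Predict $\emptyset$ if there are none.

Use the labeling of Lemma 4(a), and set $e_w=0$ for $w\notin N'$. Since $\omega_w\ge2^{-n}$, we have $\sum_we_w\le2cl\alpha$. Let $T_w$ consist of the members of $T$ whose first nationality is $w$. If $|T_w|\ge2e_w+2$, then $g(w)$ keeps a strict majority when any one member is removed, so at most $e_w$ members are missed. Otherwise $|T_w|\le2e_w+1$. Therefore $|U|\le c+4cl\alpha$.

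For the lower bound we use two relations. In the first, $I$ is divided into $\min(c,2^n-1)$ disjoint nonempty nationalities, so $K\ge\min(c,2^n-1)\ge2$. In the second, one nationality contains everyone, and each of the other $c-1$ consists of the same two individuals. Then $c'=c$, and each remaining individual can be cut off at cost $1/(2^n-1)$. Thus

$$K\ge1+\min\big(2^n-2,\ \lfloor B(2^n-1)\rfloor\big)\ge\min(2^n-1,\ cl\alpha/2).$$

Apply Lemmas 4(b) and 2 to whichever relation has the larger $K$. •

We now show that the lower bound $K$ can be met for every relation $P$. Let $\sigma_x$ be the total weight of the edges at $x$ in $G$. For distinct $w,w'\in N'$, put

$$\mu_{ww'}=\sum_{x\in I_w\cap I_{w'}}\frac{\omega_w\,\omega_{w'}}{\sigma_x}.$$

These are the weights produced by the classical star–mesh transformation of electrical networks.

**Definition 6** *The* **census** *of $P$ for a partial determination consists of the sizes $\nu_w$ and the numbers $\mu_{ww'}$, where each nonzero $\mu_{ww'}$ is rounded up to a power of two.*

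A nonzero $\mu_{ww'}$ lies between $4^{-n}/c$ and $2$. The census therefore has length polynomial in $n$ and $c$. It does not depend on $Q$, $l$ or $\alpha$.

For $T\subseteq I$, let $H_T$ be the subgraph of $G$ on $T\cup N'$, together with an edge of the rounded weight $\mu_{ww'}$ between each pair $w,w'$. It can be built from the census and the sets $P_x$, $x\in T$. We write $\partial X$ for the total weight of the edges leaving a vertex set $X$, adding a subscript when the graph needs to be named.

**Lemma 5** *(a) The labeling of Lemma 4(a) has cost at most $6B$ in $H_T$.*

*(b) For each $X\subseteq T\cup N'$, there is a set $X'$, obtained by adding only individuals outside $T$, such that $\partial_GX'\le2\,\partial_{H_T}X$.*

**Proof:** See Appendix 7.2. •

For disjoint vertex sets $A$ and $A'$, an *$(A,A')$-cut* is a vertex set that contains $A$ and avoids $A'$. We use the standard inequalities

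$$\partial(X\cap Y)+\partial(X\cup Y)\le\partial X+\partial Y,\tag{6}$$

$$\partial(X\setminus Y)+\partial(Y\setminus X)\le\partial X+\partial Y.\tag{7}$$

By (6), the minimum $(A,A')$-cuts are closed under intersection. Let $X(A,A')$ be the smallest of them. It can be found with one maximum flow computation.

Figure 1 gives our rule. Prediction by minimum cuts is due to Blum and Chawla [2001]. Using one cut for each label follows the isolation heuristic of [Dahlhaus *et al.*, 1994].

> **Function** PredictByCuts (**input:** census, $S$, $\langle x,P_x\rangle$);
> &emsp;Build the graph $H_{S\cup\{x\}}$
> &emsp;**For** each label $a$ that occurs in $S$ **do**
> &emsp;&emsp;$S_a:=$ the members of $S$ with label $a$
> &emsp;&emsp;$X_a:=X(S_a,\ S\setminus S_a)$
> &emsp;&emsp;**If** $x\in X_a$ **Then** return $a$
> &emsp;**End**;
> &emsp;Return $\emptyset$
> **End** PredictByCuts;

Figure 1: A prediction rule for partial determinations

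The sets $X_a$ are pairwise disjoint. Indeed, for $a\ne b$, the sets $X_a\setminus X_b$ and $X_b\setminus X_a$ are cuts of the same kinds as $X_a$ and $X_b$. By (7) both are minimum. Since $X_a$ is the smallest minimum cut, $X_a=X_a\setminus X_b$.

The key step is that the individuals missed by this rule can all be separated from one another at low total cost.

**Lemma 6** *Consider a graph with nonnegative rational weights and a labeling of cost $\Phi$. Let $T$ be a set of vertices, and let $T_a$ be its members with label $a$. Let $U\subseteq T$ have at least two elements, and suppose that $u\notin X(T_a-u,\ T\setminus T_a)$ for every $a$ and every $u\in U\cap T_a$. Then there are vertex sets $J_u$, $u\in U$, such that*

$$J_u\cap U=\{u\}\qquad\text{and}\qquad\sum_{u\in U}\partial J_u\le8\Phi.$$

**Proof:** See Appendix 7.3. •

This brings us to the main theorem on partial determinations.

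**Theorem 6** *For every relation $P$ and every $\alpha\ge0$, a polynomial-time learner that is given the census learns the space defined by $\succ_P^\alpha$ from*

$$2\left\lceil\frac{384K+8\ln(1/\delta)}{\epsilon}\right\rceil$$

*examples. Unless the space is trivial, its sample complexity is $\Theta((K+\ln(1/\delta))/\epsilon)$.*

**Proof:** The lower bound follows from Lemmas 4(b) and 2. By Lemma 1, it remains to show that PredictByCuts has leave-one-out bound $96K$.

Fix a target and a set $T$, and let $U$ be the missed set. Since $K\ge1$, we may assume that $|U|\ge2$. Every prediction $h_{T-u}(u)$ is made in the same graph $H_T$. If $u$ has label $a$ and lies in $X(T_a-u,\,T\setminus T_a)$, then $T_a-u$ is nonempty, and the disjointness of the cuts makes the prediction correct. So $U$ satisfies the hypothesis of Lemma 6 in $H_T$, with $\Phi\le6B$ by Lemma 5(a).

Apply Lemma 5(b) to the resulting sets $J_u$. We obtain sets $J'_u$ in $G$ with $J'_u\cap U=\{u\}$ and

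$$\sum_{u\in U}\partial_GJ'_u\le2\cdot8\cdot6B=96B.$$

Let $j=\lfloor|U|/96\rfloor$, and choose the $j$ sets of smallest boundary weight. The edges leaving them have total weight at most $B$. Deleting these edges separates each of the $j$ chosen individuals from all other members of $U$. At least one member of $U$ was not chosen, so $K\ge j+1>|U|/96$. •

**Corollary 1** *For every $P$,*

$$\min(2^n,\ l\alpha/2)\le K\le c+cl\alpha.$$

*Consequently, for any sequence of relations with $c$ and $l$ polynomially bounded in $n$, the spaces defined by $\succ_P^\alpha$ are learnable from polynomially many examples if and only if $\alpha$ is polynomially bounded.*

**Proof:** Individuals in different components of $G$ share no nationality, so $G$ has at most $c$ components. Each edge weighs at least $2^{-n}$, so at most $cl\alpha$ edges can be deleted. This proves the upper bound.

The total weight of $G$ is $\sum_w\nu_w/(\nu_w-1)\le2c'$. The $j$ individuals with the smallest $\sigma_x$ can therefore be isolated at cost at most $2c'j/2^n$. Taking $j=\min(2^n-1,\lfloor l\alpha/2\rfloor)$ gives $K\ge j+1$, which proves the lower bound. The last assertion follows from Theorems 5 and 6. •

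### 4.5 A Summary of Learnability Results

Table 1 compares the orders found above with the coefficients of $1/\epsilon$ in [Mahadevan and Tadepalli, 1994].

| Determination | Earlier upper bound | Optimal order |
|---|---|---|
| $\succ$ | $cl$ | $c$ |
| $\succ_R$ | $cl$ | $l\log_2\big(1+2^c/(l\sqrt c)\big)$ |
| $\succ_\forall$ | $2^cl$ | $2^c$ |
| $\succ_\subseteq$ | $2^cl$ | $2^c\min(1,\ l/\sqrt c)$ |
| $\succ_\exists$ | $2^nl$ | $2^n$ |
| $\succ_E^p$, $p\ge2$ | $clp(l+n)$ | $clp$ |
| $\succ_P^\alpha$ | $cl+c^2l\alpha(l+n)$ | $c+cl\alpha$ |

Table 1: Coefficients of $1/\epsilon$, up to constant factors. Entries in the middle column are capped at $2^nl$, and those in the last column at $2^n$.

**Theorem 7** *Each of the seven determinations has the order shown in Table 1. Moreover, each has a polynomial-time learner with the following property. For every relation $P$ that defines a nontrivial space, the learner, given a census of $P$, needs at most an absolute constant times the sample complexity of that space. The census contains no labels, and its length is polynomial in $n$ and $c$ (and $p$, for $\succ_E^p$).*

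**Proof:** The first assertion collects Theorems 1–5. Theorem 6 proves the second for $\succ_P^\alpha$. For $\succ_\exists$, the proof of Theorem 1 shatters $I$ whatever $P$ is, so no census is needed.

For a fixed $P$, each of $\succ$, $\succ_\forall$, $\succ_\subseteq$ and $\succ_E^p$ is a conjunction of conditions of the form "if these pairs are in $Q$, then so is that pair." Their spaces are therefore closed under intersection. The space of $\succ_R$ is closed under union. By Lemmas 1–3, it suffices to compute the closure rule in polynomial time.

For $\succ_\forall$, $\succ_\subseteq$ and $\succ_R$, the rules of Section 4.3 are the closure rules, and they use no census. The determination $\succ$ is the case $p=1$ of $\succ_E^p$, which we treat last.

For each pair of nationalities $y,y'$, let the census list $p$ members of $I_y\cap I_{y'}$, or all of them if there are fewer. Fix a language $z$, and let $Z$ be its speakers in $S$. Starting from $Y=\emptyset$, repeatedly add to $Y$ any nationality $y$ for which

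$$(I_y\cap Z)\ \cup\ \bigcup_{y'\in Y}(I_y\cap I_{y'})$$

has at least $p$ elements. When this stops, $Z\cup\bigcup_{y\in Y}I_y$ is the least set of speakers that contains $Z$ and obeys the determination. Replacing each $I_y\cap I_{y'}$ by its list does not change whether the displayed union has at least $p$ elements. So $Y$ can be computed from $S$ and the census. The closure rule includes $z$ in its prediction for a new $x$ exactly when $P_x$ meets $Y$. •

## 5 Discussion

### 5.1 Ranking the Determinations

The optimal bounds separate determinations that the earlier sample bounds treated alike. Both $\succ$ and $\succ_R$ had the bound $cl$. For $l\le2^{c/2}$, this is the true order of $\succ_R$, while the order of $\succ$ is smaller by a factor of $l$. Likewise, $\succ_\subseteq$ gains more than a constant factor over $\succ_\forall$ only when $l$ is small compared with $\sqrt c$. As $l$ grows, the order of $\succ_R$ levels off at $2^c/\sqrt c$, whereas that of its first-order approximation $\succ_\subseteq$ reaches $2^c$.

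### 5.2 The Value of Knowing the Population

The same partial determination can be worth different amounts in different populations. If the $c$ nationalities are disjoint and of equal size, the budget allows at most $l\alpha$ edges to be deleted. Together with Corollary 1, this gives $K=\Theta(\min(2^n,c+l\alpha))$. If everyone holds all $c\le2^n$ nationalities, then $G$ is $c$-edge-connected, and $K=\Theta(\min(2^n,1+l\alpha))$.

By Corollary 1, the learner of Theorem 5, which has no census, is within a factor $O(c)$ of the optimum on every nontrivial space. This factor is unavoidable. Take $\alpha=0$ and $4\le c\le2^n-2$, and let $Y\subseteq N$ contain nationality 1 but not nationality 2. For each $y$, let one individual $x_y$ hold only nationality $y$. Let one further individual hold $Y$, and let everyone else hold $N\setminus Y$. Then $K=2$. As $Y$ varies, however, the labels of $x_3,\dots,x_c$ run through all binary patterns. A learner that is told nothing about $P$ therefore needs $\Omega(c/\epsilon)$ examples for one of these relations.

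### 5.3 Closeness to a Total Determination

The earlier proof for partial determinations relies on the claim that every target differs on at most $2c^2l\alpha$ individuals from a function obeying $\succ$ [Mahadevan and Tadepalli, 1994, Lemma 3]. This can fail when nationalities overlap.

Let one half of the population be Italians who speak only Italian, and the other half Americans who speak only English. Give one Italian American nationality as well. Then $d(P,Q)=1-1/(2^{n-1}+1)$, so $\alpha=2$ suffices. But for this $P$, every function obeying $\succ$ is constant, and so differs from the target on at least $2^{n-1}$ individuals. Our proofs do not use the claim, and Theorem 5 confirms the learnability conclusion that was drawn from it.

### 5.4 Learning with Graph Cuts

The closest precedents for the cut argument are the VC dimension bounds for small cuts in [Kleinberg, 2000, Kleinberg *et al.*, 2004], and the analyses of cut-based prediction in [Blum *et al.*, 2004, Hanneke, 2006]. Those bounds are expressed through the size of the cut, or its ratio to the minimum cut of the graph.

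That ratio would not yield Theorem 6. Suppose that everyone holds all $c<2^n$ nationalities, except for one person who holds just one. The ratio of $B$ to the minimum cut is then of order $cl\alpha$, while $K=O(1+l\alpha)$. In addition, those prediction methods work on the whole graph, which here has exponential size.

## 6 Conclusions

We have found the sample complexity of the seven determinations up to absolute constants, and attained it in polynomial time. In the worst case over populations, the learner needs nothing beyond its examples. With a short census, it is also optimal for each particular population. For partial determinations the optimum is given by the fragmentation number, and the largest possible loss from having no census is a factor of order $c$.

We have not tried to optimize the constants. The census is computed once from the whole relation $P$, and we do not claim that it can be estimated from a small sample. It would be interesting to know how much of its benefit survives when the overlaps between nationalities are only partly known.

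## 7 Appendix

### 7.1 From Leave-One-Out Bounds to PAC Bounds

**Proof of Lemma 1:** We follow the forward and backward martingale argument of [Aden-Ali *et al.*, 2023]. Let $x_1,\dots,x_{2m}$ be the individuals drawn. For $m<t\le2m$, let $r_t$ be the error of $h_{S_{t-1}}$, and let $E_t$ indicate that it is wrong on $x_t$. All sums below run over these $t$.

Given $x_1,\dots,x_{t-1}$, the mean of $2^{-E_t}$ is $1-r_t/2\le e^{-r_t/2}$. Successive conditioning gives

$$\mathbb E\left[e^{\sum r_t/2}\,2^{-\sum E_t}\right]\le1.$$

Next, condition on the multiset of $x_1,\dots,x_t$ and on the sequence $x_{t+1},\dots,x_{2m}$. This determines $E_{t+1},\dots,E_{2m}$, and leaves $x_t$ uniform on the multiset. We can have $E_t=1$ only if $x_t$ occurs once in the multiset and lies in the missed set of $S_t$. This has probability at most $D/t\le D/m$. Conditioning in this way for $t=m+1,\dots,2m$ in turn gives

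$$\mathbb E\left[2^{\sum E_t}\right]\le(1+D/m)^m\le e^D.$$

By the Cauchy–Schwarz inequality, $\mathbb E[e^{\sum r_t/4}]\le e^{D/2}$. Markov's inequality then shows that $\sum r_t\le2D+4\ln(1/\delta)$ with probability at least $1-\delta$. The vote is wrong only where at least half of its $m$ voters are wrong, so its error is at most $2\sum r_t/m$. •

### 7.2 The Census Graph

**Proof of Lemma 5:** (a) Let $b_x$ be the weight of the edges of $G$ at $x$ whose other end has a label different from $Q_x$. By Lemma 4(a), $\sum_xb_x\le2B$. So the edges that $H_T$ inherits from $G$ cost at most $2B$.

If two nationalities of $x$ have different labels, at least one of these labels differs from $Q_x$. The sum of $\omega_w\omega_{w'}/\sigma_x$ over all such unordered pairs is therefore at most $b_x\sigma_x/\sigma_x=b_x$. Thus the edges between nationalities cost at most $2B$ before rounding, and at most $4B$ after it. The total is at most $6B$.

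(b) Consider an individual $x\notin T$ with $\sigma_x>0$. Let $a$ and $b$ be the weights of its edges to $X$ and to $N'\setminus X$. Add $x$ to $X'$ if $a>b$. Its edges then contribute

$$\min(a,b)\le\frac{2ab}{a+b}$$

to $\partial_GX'$. The quantity $ab/(a+b)$ is exactly the contribution of $x$ to the sum of $\mu_{ww'}$ over $w\in X\cap N'$ and $w'\in N'\setminus X$, and rounding only increases that sum. Individuals with $\sigma_x=0$ contribute nothing. The edges at members of $T$ contribute equally in the two graphs. Summing gives $\partial_GX'\le2\,\partial_{H_T}X$. •

### 7.3 Separating the Missed Individuals

We use the theorem of Lovász [1976] and Cherkassky [1977] in the following form. Take an undirected graph with nonnegative rational weights, and a set $U$ of at least two vertices. Let $\lambda_u$ be the least value of $\partial J$ over the sets $J$ with $J\cap U=\{u\}$. Then nonnegative amounts of flow can be assigned to paths joining distinct members of $U$, so that no edge carries more than its weight and the total flow is $\frac12\sum_u\lambda_u$.

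**Proof of Lemma 6:** We first show that every $U'\subseteq U$ has the form $Z\cap U$ for some vertex set $Z$ with $\partial Z\le2\Phi$.

Let $V_a$ be the set of all vertices with label $a$, so that $\sum_a\partial V_a=2\Phi$. Fix $a$, and list the elements of $(U\cap T_a)\setminus U'$ as $u_1,\dots,u_k$. Put

$$X_i=X(T_a-u_i,\ T\setminus T_a),\qquad Y_0=V_a,\qquad Y_i=Y_{i-1}\cap X_i.$$

The set $Y_{i-1}\cup X_i$ contains $T_a-u_i$ and avoids $T\setminus T_a$. Since $X_i$ is a minimum cut of this kind, $\partial(Y_{i-1}\cup X_i)\ge\partial X_i$. Inequality (6) now gives $\partial Y_i\le\partial Y_{i-1}$.

By hypothesis, $X_i\cap T=T_a-u_i$. The set $Z_a=Y_k$ therefore satisfies $Z_a\cap U=U'\cap T_a$ and $\partial Z_a\le\partial V_a$. The union $Z=\bigcup_aZ_a$ has the required properties.

Now take the flow given by the Lovász–Cherkassky theorem, and choose $U'\subseteq U$ uniformly at random. Each path has exactly one end in $U'$ with probability $1/2$. So for some $U'$, such paths carry total flow at least $\frac14\sum_u\lambda_u$. Each of them uses an edge leaving the corresponding set $Z$. Hence

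$$\frac14\sum_{u\in U}\lambda_u\le\partial Z\le2\Phi.$$

Taking $J_u$ to be a set that attains $\lambda_u$ completes the proof. •

## References

[Aden-Ali *et al.*, 2023] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *Proceedings of FOCS*, 2023. arXiv:2304.09167.

[Blum and Chawla, 2001] A. Blum and S. Chawla. Learning from labeled and unlabeled data using graph mincuts. In *Proceedings of ICML*, 2001.

[Blum *et al.*, 2004] A. Blum, J. Lafferty, M. Rwebangira, and R. Reddy. Semi-supervised learning using randomized mincuts. In *Proceedings of ICML*, 2004.

[Blumer *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

[Bollobás, 1965] B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16, 1965.

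[Brukhim *et al.*, 2022] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *Proceedings of FOCS*, 2022.

[Cherkassky, 1977] B. Cherkassky. A solution of a problem on multicommodity flows in a network (in Russian). *Ekonomika i Matematicheskie Metody*, 13, 1977.

[Dahlhaus *et al.*, 1994] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23(4), 1994.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *Proceedings of COLT*, 2014.

[Darnstädt, 2015] M. Darnstädt. The optimal PAC bound for intersection-closed concept classes. *Information Processing Letters*, 115(4), 2015.

[Davies and Russell, 1987] T. Davies and S. Russell. A logical approach to reasoning by analogy. In *Proceedings of IJCAI*, 1987.

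[Ehrenfeucht *et al.*, 1989] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3), 1989.

[Hanneke, 2006] S. Hanneke. An analysis of graph cut size for transductive learning. In *Proceedings of ICML*, 2006.

[Hanneke *et al.*, 2024] S. Hanneke, S. Moran, and Q. Zhang. Improved sample complexity for multiclass PAC learning. In *Advances in Neural Information Processing Systems*, 2024.

[Hanneke *et al.*, 2026] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

[Helmbold *et al.*, 1990] D. Helmbold, R. Sloan, and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5, 1990.

[Kleinberg, 2000] J. Kleinberg. Detecting a network failure. In *Proceedings of FOCS*, 2000.

[Kleinberg *et al.*, 2004] J. Kleinberg, M. Sandler, and A. Slivkins. Network failure detection and graph connectivity. In *Proceedings of SODA*, 2004.

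[Kleitman, 1966] D. Kleitman. On a combinatorial problem of Erdős. *Proceedings of the American Mathematical Society*, 17, 1966.

[Lovász, 1976] L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 28, 1976.

[Mahadevan and Tadepalli, 1994] S. Mahadevan and P. Tadepalli. Quantifying prior determination knowledge using the PAC learning model. *Machine Learning*, 17, 1994.

[Natarajan, 1987] B. Natarajan. On learning boolean functions. In *Proceedings of STOC*, 1987.

[Natarajan, 1989] B. Natarajan. On learning sets and functions. *Machine Learning*, 4(1), 1989.

[Pabbaraju, 2026] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[Russell, 1986] S. Russell. *Analogical and Inductive Reasoning*. PhD thesis, Stanford University, 1986.

[Sperner, 1928] E. Sperner. Ein Satz über Untermengen einer endlichen Menge. *Mathematische Zeitschrift*, 27, 1928.

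[Valiant, 1984] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11), 1984.
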